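\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\uP}{\overline{\mathbb P}}
\newcommand{\lP}{\underline{\mathbb P}}
\newcommand{\up}{\overline p}
\newcommand{\lp}{\underline p}
\newcommand{\uT}{\overline T}
\newcommand{\x}{\mathbf x}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\core}{\mathcal M}

\title{Limits of conservative inference in credal networks using belief functions: worst-case ratios for chains and polytrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines by what factor belief inference can overestimate a marginal upper probability in a credal network, and how far that factor can be reduced. We consider interval-valued local models, $n$ states per variable and no evidence. On a chain of $k$ variables with good intervals, the global Dempster-Shafer model studied by Sangalli, Krak and de Campos has worst-case ratio exactly $n(n-1)^{k-2}$. Among all methods that propagate bounds on event probabilities and are conservative at every step, the best ratio is exactly $(n-1)^{\lfloor (k-1)/2\rfloor}$, roughly the square root. A query-dependent Dempster-Shafer model attains it. We also determine both ratios for every polytree, where the optimal exponent is a matching number, and characterize the classes of graphs on which binary belief inference has a bounded ratio. Finally, we construct ternary chains with arbitrarily narrow local intervals on which every such method eventually returns an almost vacuous interval, although the credal interval is almost a point.
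\end{abstract}

\section{Introduction}
A credal network (CN) replaces each conditional distribution of a Bayesian network (BN) by a set of distributions. Marginal inference is NP-hard already in polytrees~\cite{dCC}, so one often settles for conservative bounds computed node by node. Sangalli, Krak and de Campos~\cite{SKC}, building on Shenoy~\cite{Shenoy}, obtain such bounds for chains from Dempster-Shafer (D-S) theory. In their experiments, this \emph{belief inference} loses little on binary chains. With ad-hoc mass functions, local intervals of width at most $\varepsilon$ rarely lead to widths above $3\varepsilon$. They leave open whether such accuracy persists in more complex networks.

We ask how large the loss can be, and how much of it a better method could avoid. Our measure is the worst-case ratio between the reported and the exact marginal upper probability, for interval-valued local models and without evidence. The competing methods are all those that pass bounds on event probabilities along the arcs and have the one-step guarantee of \cite[Theorem~3.3]{SKC}. They may use any amount of computation and may know the query in advance.

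This class contains Tessem's A/R algorithm~\cite{Tessem} and its refinement A/R+~\cite{RCC}. Stepwise bounds for interval Markov chains were also studied by \v{S}kulj~\cite{Skulj}. Intervals are known to suffice for exact inference in binary polytrees~\cite{FZ}, and to lose information for larger state spaces. That loss is assessed experimentally in \cite{RCC,SKC}, and we know of no earlier sharp ratio for it. Algorithms with richer messages, such as the approximation scheme of~\cite{MCZ}, lie outside the class.

For a chain of $k$ variables with $n$ states, we show that the global D-S model of~\cite{SKC} has ratio $n(n-1)^{k-2}$. No method in the class that reverts to probability intervals after each step can do better than $(n-2)^{k-2}$. The optimum over the whole class is $(n-1)^{\lfloor(k-1)/2\rfloor}$. It is reached within D-S theory by combining the conditional mass functions in a different, query-dependent way. Beyond chains, we find both exact ratios for every polytree. For binary networks we answer the question of~\cite{SKC} in the worst-case sense: the ratio of belief inference is exponential in a maximum leaf number of the graph. Section~\ref{sec:width} gives corresponding results on interval widths.

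\section{Preliminaries}
We fix notation, recall the constructions of~\cite{SKC}, and define the class of methods to be compared.

\subsection{Credal networks and polytrees}
All variables take values in $E=\{0,\dots,r\}$, where $r=n-1\ge1$, and we put $L=\{1,\dots,r\}$. For $w,f\in\mathbb R^E$ we write $wf=\sum_y w(y)f(y)$. Each node $v$ has a credal set $K_v(\x)$ for each configuration $\x$ of its parents $\pa(v)$. Let
\[
\uT_vf(\x)=\max_{Q\in K_v(\x)}Qf,\qquad \up_v(B|\x)=\max_{Q\in K_v(\x)}Q(B).
\]
Under complete independence, the CN consists of all BNs whose rows are chosen separately from these sets. Its lower and upper probabilities are $\lP$ and $\uP$.

We query a node $q$ that has at least one parent. Nodes other than $q$ and its ancestors are irrelevant and are deleted. Except in Section~\ref{sec:loops}, the graph is a polytree. What remains is then an \emph{in-tree} $G$: every node but $q$ has exactly one child. Let $G_v$ be the subtree formed by $v$ and its ancestors. We use three parameters:
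\begin{itemize}
\item $N$, the number of nodes other than $q$;
\item $s$, the number of roots (nodes without parents);
\item $\nu$, the matching number of $G-q$, that is, its largest number of arcs with pairwise disjoint endpoints.
\end{itemize}
The chain $X_1\to\dots\to X_k$ has $N=k-1$, $s=1$ and $\nu=\lfloor(k-1)/2\rfloor$.

For vectors $w_u$ indexed by $u\in\pa(v)$, put
\[
\langle(w_u),g\rangle=\sum_{\x}g(\x)\prod_{u}w_u(x_u).
\]
At a root, the sum has one term and the product is $1$. Given non-empty compact sets $M_u$ of distributions, let $\Phi_v((M_u))$ consist of all distributions $\sum_\x Q_\x\prod_uP_u(x_u)$ with $P_u\in M_u$ and $Q_\x\in K_v(\x)$. Then
\begin{equation}\label{eq:step}
\max_{P\in\Phi_v((M_u))}Pf=\max_{P_u\in M_u}\langle(P_u),\uT_vf\rangle .
\end{equation}
Distinct parents have disjoint subtrees, so the sets $C_v$ of exact marginals satisfy $C_v=\Phi_v((C_u))$.

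\subsection{Probability intervals and standard good masses}
Every local credal set is given by a coherent probability interval: $K=\{P:\lp_y\le P(y)\le\up_y\text{ for all }y\}$, with all bounds attained. For any nested family of events, a single $P\in K$ attains the upper probability $\up(B)$ of each of them~\cite{CHM}. It is found by starting from the lower bounds and filling up the innermost event first. Hence
\begin{equation}\label{eq:nested}
\max_{P\in K}P\Bigl(\sum_j\lambda_j1_{B_j}\Bigr)=\sum_j\lambda_j\up(B_j)
\quad\text{for nested $B_j$ and }\lambda_j\ge0 .
\end{equation}

Following~\cite{SKC}, an interval is \emph{good} if
\[
\Delta:=\sum_y\up_y+(n-2)\sum_y\lp_y-(n-1)\ge0.
\]
Its \emph{standard good mass} (SGM) puts $\lp_y$ on $\{y\}$, $1-\up_y-\sum_{z\ne y}\lp_z$ on $E\smallsetminus\{y\}$, and $\Delta$ on $E$. For $n=2$ every coherent interval is good and the second group of terms vanishes. The plausibility function of the SGM equals $\up$ on all events \cite[Theorem~3.2]{SKC}.

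Precise and vacuous intervals are good. So is the interval describing
\[
K[\tau]:=\{P:P(0)=1-\tau\},\qquad 0\le\tau\le1,
\]
whose SGM puts $1-\tau$ on $\{0\}$ and $\tau$ on $L$.

\subsection{Conditional mass functions}
We regard a mass function as the law of a non-empty random set. A \emph{D-S model} assigns to each node $v$ a family of non-empty random sets $R_v(\x)\subseteq E$, with the families of different nodes independent. The conditional mass function at $v$ is the law of $\{(\x,y):y\in R_v(\x)\}$. Dempster's rule combines these without conflict into the law of the set of configurations satisfying $x_v\in R_v(\x_{\pa(v)})$ for all $v$. In an in-tree, the marginal on $X_v$ is the law of
\begin{equation}\label{eq:S}
S_v=\bigcup\Bigl\{R_v(\x):\x\in\prod_{u\in\pa(v)}S_u\Bigr\}.
\end{equation}
We write $Pl_v(B)=\Pr(S_v\cap B\ne\emptyset)$ and $Bel_v(B)=\Pr(S_v\subseteq B)$. The model is \emph{locally conservative} if $\Pr(R_v(\x)\cap B\neq\emptyset)\ge\up_v(B|\x)$ for all $v$, $\x$ and $B$.

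Combining rows through Smets' conditional embedding~\cite{Smets,Shenoy} amounts to making \emph{all} the sets $R_v(\x)$ independent. By \emph{belief inference} we mean this model, with the SGMs of good intervals as rows. The step-by-step variants of~\cite{SKC} are treated after Theorem~\ref{th:smets}.

\subsection{Stepwise conservative bounds}
The \emph{core} of a set function $U:2^E\to[0,1]$ is the set of distributions
\[
\core(U)=\{P:P(B)\le U(B)\text{ for all }B\subseteq E\}.
\]
Lower bounds are encoded by complements, so every probability interval defines a core.

\begin{definition}
A family $(U_v)$ is \emph{stepwise conservative} if
\[
\Phi_v\bigl((\core(U_u))_{u\in\pa(v)}\bigr)\subseteq\core(U_v)\qquad\text{for every node }v.
\]
A method is stepwise conservative if it always produces such a family. The family may depend on the whole network and on the query.
\end{definition}

For intervals on a chain, this inclusion is the pair of inequalities in \cite[Theorem~3.3]{SKC}, which ad-hoc fixing and ad-hoc mass functions are designed to preserve. It also holds for A/R and A/R+, and for the following models.

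\begin{lemma}\label{lem:cons}
In a locally conservative D-S model on an in-tree, the family $(Pl_v)$ is stepwise conservative.
\end{lemma}
The standard argument is given in the Appendix. The non-conservative mass function of \cite[Example~3.1]{SKC} is not covered, since it fails to dominate $\up$ on some non-singleton events.

There is a least stepwise conservative family. It is defined recursively by
\begin{equation}\label{eq:least}
D_v=\Phi_v((M_u^*)),\qquad U_v^*(B)=\max_{P\in D_v}P(B),\qquad M_v^*=\core(U_v^*).
\end{equation}
Indeed, if $(U_v)$ is stepwise conservative and $U_u^*\le U_u$ at the parents of $v$, then $D_v\subseteq\core(U_v)$, so $U_v^*\le U_v$.

\section{Worst-case ratios}
The \emph{ratio} of a method on a graph is the least $c$ such that its upper bound for $\{X_q=y\}$ is at most $c\,\uP(X_q=y)$, for all $y$ and all good local intervals. Several of our extremal instances use events of vanishing probability, like the long shots familiar from prophet inequalities~\cite{HK,MBP}.

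For a vector $w\ge0$ and a non-empty compact set $M$ of distributions, write
\[
w\preceq cM\quad\text{if}\quad wf\le c\max_{P\in M}Pf\ \text{ for all }f\ge0.
\]
Write $M'\preceq cM$ if this holds for every $w\in M'$. Constants multiply when such relations are chained.

\begin{lemma}\label{lem:dom}
\textup{(a)} If $w_u\preceq c_uC_u$ for all $u\in\pa(v)$, then for all $f\ge0$,
\[
\langle(w_u),\uT_vf\rangle\le\Bigl(\prod_uc_u\Bigr)\max_{P\in C_v}Pf.
\]
\textup{(b)} If $0\le w(y)\le c\max_{P\in M}P(y)$ for all $y$, and $\sum_yw(y)\le W$, then $w\preceq\max\{W,rc\}\,M$.
\end{lemma}
\begin{proof}
(a) The left-hand side is linear in each $w_u$, with non-negative coefficients. Replace the $w_u$ one at a time by maximizing elements of $C_u$, losing a factor $c_u$ each time, and apply~\eqref{eq:step}.

(b) Let $a=\min f\ge0$ and $b=\max_{P\in M}P(f-a)$. Each term $w(y)(f(y)-a)$ is at most $cb$, and at most $r$ of these terms are non-zero. Thus $wf\le Wa+rcb\le\max\{W,rc\}(a+b)$.
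\end{proof}

\subsection{The ratio of belief inference}
\begin{theorem}\label{th:smets}
On every in-tree, the ratio of belief inference is $n^s(n-1)^{N-s}$. In particular, it is $n(n-1)^{k-2}$ on a chain of $k\ge2$ variables.
\end{theorem}
\begin{proof}
Let $w_v(y)=Pl_v(\{y\})$. The union bound in~\eqref{eq:S} gives
\begin{equation}\label{eq:union}
w_v(y)\le\langle(w_u),\up_v(\{y\}|\cdot)\rangle .
\end{equation}
Define $c_v=\prod_{u\in\pa(v)}\kappa_u$, where $\kappa_v=n$ at roots and $\kappa_v=rc_v$ elsewhere. Then $\kappa_v=\max\{n,rc_v\}$ at every node. Suppose that $w_u\preceq\kappa_uC_u$ at the parents of $v$. By~\eqref{eq:union} and Lemma~\ref{lem:dom}(a),
\[
w_v(y)\le c_v\uP(X_v=y).
\]
Lemma~\ref{lem:dom}(b) with $W=n$ then gives $w_v\preceq\kappa_vC_v$, which completes the induction. Since $c_q=n^sr^{N-s}$, this proves the upper bound.

For sharpness, fix $p\in(0,1)$ and make the roots vacuous. At every other node, use $K[p]$ when all its non-root parents lie in $L$, and $K[0]$ otherwise. There are $N-s+1$ non-roots, so $\uP(X_q=1)=p^{N-s+1}$.

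Every $S_v$ is one of $\{0\}$, $L$ and $E$. At a non-root $v$, let $d_v$ be the number of rows equal to $K[p]$. It is a product with a factor $n$ for each root parent and a factor $r$ for each other parent. We have $S_v\supseteq L$ exactly when $S_u\supseteq L$ for all parents $u$ and at least one of these $d_v$ rows draws $L$. Hence
\[
\frac{Pl_q(\{1\})}{\uP(X_q=1)}=\prod_{v\text{ non-root}}\frac{1-(1-p)^{d_v}}{p}
\ \xrightarrow[p\to0]{}\ \prod_{v\text{ non-root}}d_v=n^sr^{N-s}.\qedhere
\]
\end{proof}

\paragraph{Step-by-step variants}
The algorithms of \cite[Section~3.3]{SKC} turn each marginal of a chain into an interval and then choose a new mass function for it. On the instance above, this changes nothing. Let $\pi=\Pr(S_v\supseteq L)$. Any mass function matching the interval puts $1-\pi$ on $\{0\}$. Its other focal sets contain $L$, because each $y\in L$ has plausibility $\pi$. The plausibility of $\{0\}$ then fixes the mass of $L$. Moreover, the interval is good, with $\Delta=\Pr(S_v=E)$. So ad-hoc fixing and ad-hoc mass functions both have ratio at least $n(n-1)^{k-2}$.

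Conversely, \eqref{eq:union} holds for every matching mass function. The upper bound therefore applies to these variants as long as no interval is enlarged. This proviso is needed.

\begin{example}
Let $n\ge4$, let $X_1$ be vacuous and let $X_2=\min\{X_1,1\}$. Put $X_3=1$ if $X_2\ge2$ and $X_3=0$ otherwise, so that $\uP(X_3=1)=0$. The interval for $X_2$ is bad and its lower bounds vanish. After any fixing, each focal set of its SGM has at least three elements, so it contains a state $y\ge2$. The reported upper bound for $\{X_3=1\}$ is $1$. \hfill$\diamond$
\end{example}

No better choice of mass function can help much if only intervals are passed on.

\begin{proposition}\label{pr:interval}
Let $n\ge3$. On a chain of $k\ge2$ variables, every stepwise conservative method whose cores are probability intervals has ratio at least $(n-2)^{k-2}$.
\end{proposition}
\begin{proof}
Put $p=1/(n-2)$. Let $X_1$ be vacuous, let the states $0$ and $1$ be absorbing, and give the other states the row $K[p]$. Then $\uP(X_k=2)=p^{k-1}$.

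Every core contains the point masses at $0$ and at $1$, so all its lower bounds vanish. We claim that every core also contains the uniform distribution on $\{2,\dots,r\}$. This is clear for $X_1$. If it holds for $X_t$, then the upper bound for each state $y\ge2$ of $X_{t+1}$ is at least $p$, so it holds for $X_{t+1}$. Hence $U_k(\{2\})\ge p$.
\end{proof}

\subsection{The optimal ratio}
Some loss remains even when all events are bounded. The next example shows its source.

\begin{example}
Let $n=k=3$ and let $X_1$ be vacuous on $\{1,2\}$. State $1$ survives the first step with probability $p$ and the second with probability $p$. State $2$ survives them with probabilities $p^2$ and $1$. Failure leads to the absorbing state $0$. Every compatible BN has survival probability $p^2$.

However, $(1-p,\,p-p^2,\,p^2)$ satisfies every valid bound on the events of $X_2$, and it yields survival probability $p^2(2-p)$. The bounds do not record that the two routes are alternatives. \hfill$\diamond$
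\end{example}

Our main result says that in the worst case this loss occurs once for each arc of a maximum matching, and no more often.

\begin{theorem}\label{th:opt}
On every in-tree, the least ratio of a stepwise conservative method is $(n-1)^\nu$. More precisely:
\begin{itemize}
\item[\textup{(a)}] For all coherent local intervals and all $B\subseteq E$,
\[
U_q^*(B)\le(n-1)^\nu\,\uP(X_q\in B).
\]
\item[\textup{(b)}] For every $c<(n-1)^\nu$ there are good local intervals for which every stepwise conservative family satisfies $U_q(\{1\})>c\,\uP(X_q=1)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We first prove three facts about the sets in~\eqref{eq:least}. The index $u$ ranges over $\pa(v)$, and the constants $c_u$ are at least $1$.
\begin{enumerate}
\item[(i)] If $M_u^*\preceq c_uC_u$ for all $u$, then $D_v\preceq(\prod_uc_u)C_v$.
\item[(ii)] $M_v^*\preceq rD_v$.
\item[(iii)] If $D_u\preceq c_uC_u$ for all $u$, then $M_v^*\preceq(\prod_u rc_u)C_v$.
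\end{enumerate}
Fact (i) follows from~\eqref{eq:step} and Lemma~\ref{lem:dom}(a). Fact (ii) is Lemma~\ref{lem:dom}(b) with $c=W=1$. Fact (iii) says that once every parent has been charged the factor $r$, the node itself costs nothing.

To prove (iii), take $P\in M_v^*$ and $f\ge0$. Write $f=a+\sum_{j=1}^r\lambda_j1_{B_j}$, with $a=\min f$, $\lambda_j\ge0$ and nested events $B_j$. By~\eqref{eq:step}, for each $j$ there are $P_u^j\in M_u^*$ with
\[
P(B_j)\le U_v^*(B_j)=\langle(P_u^j),\up_v(B_j|\cdot)\rangle .
\]
Put $w_u(y)=\max_{1\le j\le r}P_u^j(y)$. Then $\sum_yw_u(y)\le r$ and $w_u(y)\le\max_{Q\in D_u}Q(y)$. Lemma~\ref{lem:dom}(b) gives $w_u\preceq rD_u$, hence $w_u\preceq rc_uC_u$. The same vectors $w_u$ serve for all $j$, so \eqref{eq:nested} and Lemma~\ref{lem:dom}(a) give
\begin{align*}
P(f-a)&\le\Bigl\langle(w_u),\sum_j\lambda_j\up_v(B_j|\cdot)\Bigr\rangle
=\langle(w_u),\uT_v(f-a)\rangle\\
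&\le\Bigl(\prod_urc_u\Bigr)\max_{Q\in C_v}Q(f-a).
\end{align*}
Since $a\ge0$ and the constant is at least $1$, adding $a$ proves (iii). This includes the case of a root.

Let $\nu_v$ be the matching number of $G_v$, and let $\nu_v^-=\sum_u\nu_u$ be that of $G_v-v$. Their difference is $0$ or $1$. We show by induction that
\[
D_v\preceq r^{\nu_v^-}C_v\qquad\text{and}\qquad M_v^*\preceq r^{\nu_v}C_v .
\]
The first relation follows from (i). If $\nu_v=\nu_v^-+1$, the second follows from (ii). Suppose instead that $\nu_v=\nu_v^-$. Then every parent satisfies $\nu_u=\nu_u^-+1$. Otherwise some maximum matching of $G_v-v$ would miss $u$, and adding the arc $u\to v$ would enlarge it. Now (iii) applies with constant $\prod_ur^{\nu_u^-+1}=r^{\nu_v}$.

Since $\nu_q^-=\nu$, the first relation at $q$, applied to $1_B$, proves (a).

(b) Fix $p\in(0,1)$ and a maximum matching of $G-q$. If $u\to v$ belongs to it, call $v$ a \emph{head} and $u$ its \emph{partner}. Neither $q$ nor any partner is a head. Let $\eta_v$ be the number of heads in $G_v$. Put $\omega_v(0)=0$ and, for $y\in L$,
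\[
\omega_v(y)=\begin{cases}p^{r-y}&\text{if $v$ is a head,}\\1&\text{otherwise,}\end{cases}
\qquad\tau_v(\x)=\prod_{u\in\pa(v)}\omega_u(x_u).
\]
If $v$ is not a head, let $K_v(\x)=K[\tau_v(\x)]$. If $v$ is a head with partner $u$, its rows are precise: $X_v$ copies $x_u$ with probability $p^{x_u}\tau_v(\x)$ and is $0$ otherwise. All these intervals are good.

Every $Q\in K_v(\x)$ has $Q\omega_v=p^r\tau_v(\x)$ at a head, and $Q\omega_v=\tau_v(\x)$ elsewhere. By induction, $P\omega_v=p^{r\eta_v}$ for all $P\in C_v$. Consequently $\uP(X_q=1)=p^{r\nu}$.

Put $\gamma=p^r(r-(r-1)p)$. We show by induction that $M_v^*$ contains a distribution $P$ with $P\omega_v=\gamma^{\eta_v}$. If $v$ is not a head, we show in addition that $P$ can be supported on $\{0,y\}$ for any prescribed $y\in L$.

If $v$ is not a head, use such distributions at the parents, and choose the rows that put $\tau_v(\x)$ on $y$. This gives the required element of $D_v\subseteq M_v^*$.

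If $v$ is a head, put $\pi=\gamma^{\eta_v-1}$. Use such distributions at the parents, with that of the partner supported on $\{0,y\}$. This gives, for each $y\in L$, an element $Q^y\in D_v$ with mass $\pi p^y$ on $y$ and the rest on $0$. Define
\[
P(0)=1-\pi p,\qquad P(y)=\pi(p^y-p^{y+1})\ \ (1\le y<r),\qquad P(r)=\pi p^r .
\]
We check that $P(B)\le U_v^*(B)$ for every non-empty $B$.
\begin{itemize}
\item If $0\notin B$ and $y=\min B$, then $P(B)\le\pi p^y=Q^y(B)$.
\item If $B=\{0\}$, then $P(B)=Q^1(B)$.
\item If $B\supseteq\{0,y\}$ for some $y\in L$, then $Q^y(B)=1$.
\end{itemize}
Thus $P\in M_v^*$, and $P\omega_v=\pi p^r((r-1)(1-p)+1)=\gamma^{\eta_v}$, as required.

At $q$ we obtain $U_q(\{1\})\ge U_q^*(\{1\})\ge\gamma^\nu$. The ratio is therefore at least $(r-(r-1)p)^\nu$, which tends to $r^\nu$ as $p\to0$.
\end{proof}

Since $\nu\le N/2$, the optimal ratio is at most the square root of the ratio of belief inference, on every in-tree. For $n=2$ it equals $1$, in agreement with~\cite{FZ}. For $n=3$, every non-trivial event is a singleton or the complement of one, so \eqref{eq:least} is the A/R+ recursion of~\cite{RCC}. Hence A/R+ has ratio exactly $2^\nu$ for marginals of ternary polytrees with interval-valued local models.

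\subsection{Optimal mass functions for chains}
On chains, the optimal ratio can be reached by a D-S model. The idea is to draw the rows of each node from one shared random number. The resulting process is a stochastically monotone upper bound of the kind used in performance evaluation~\cite{AV,HM}. We add a choice of order on the states and prove the resulting ratio.

\begin{theorem}\label{th:ds}
Consider a chain of $k\ge2$ variables with coherent local intervals, and an event $B\subseteq E$. There is a locally conservative D-S model, depending on $B$, with at most $2n^2+1$ focal sets per node and
\[
\uP(X_k\in B)\le Pl_k(B)\le(n-1)^{\lfloor(k-1)/2\rfloor}\,\uP(X_k\in B).
\]
If the intervals are good, each $R_t(x)$ can be given its SGM as law. No smaller constant is possible for locally conservative D-S models.
\end{theorem}
\begin{proof}
The first inequality and the last claim follow from Lemma~\ref{lem:cons} and Theorem~\ref{th:opt}(b). It remains to construct the model.

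Let $h_k=1_B$ and $h_{t-1}=\uT_th_t$ for $t\ge2$. By~\eqref{eq:step}, $\uP(X_k\in B)=\uT_1h_1$; this is the usual backward recursion~\cite{CHQ}. Relabel the states of each $X_t$ so that $h_t$ is non-decreasing, and put $B_j=\{j,\dots,r\}$. Take independent uniform variables $\xi_t$ on $(0,1]$ and define
\[
R_t(x)=\{j\in E:\xi_t\le\up_t(B_j|x)\},
\]
omitting $x$ when $t=1$. This is an initial segment containing $0$. It meets a non-empty event $A$ with probability $\up_t(B_{\min A}|x)\ge\up_t(A|x)$, so the model is locally conservative. Each node has at most $nr+1$ focal sets.

By~\eqref{eq:S}, $S_t=\{0,\dots,J_t\}$ for a Markov chain $(J_t)$ with
\[
\Pr(J_t\ge j\mid J_{t-1}=i)=F_t(i,j):=\max_{x\le i}\up_t(B_j|x).
\]
Put $e_t=\mathbb E\,h_t(J_t)$. Then $e_k=Pl_k(B)$, and \eqref{eq:nested} gives $e_1=\uP(X_k\in B)$. Moreover $e_k=e_{k-1}$, because $B$ is a final segment and $\max_{x\le i}\up_k(B|x)=h_{k-1}(i)$. It therefore suffices to prove
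\begin{equation}\label{eq:two}
e_{t+1}\le re_{t-1}\qquad(2\le t\le k-1).
\end{equation}

Let $a=h_{t+1}(0)$, $b=h_t(0)$ and $\lambda_j=h_{t+1}(j)-h_{t+1}(j-1)$. By~\eqref{eq:nested},
\[
\sum_{j=1}^r\lambda_j\up_{t+1}(B_j|x)=h_t(x)-a.
\]
For fixed $i$, the maxima defining $F_{t+1}(i,1),\dots,F_{t+1}(i,r)$ are attained within a set $Z\subseteq\{0,\dots,i\}$ with $1\le|Z|\le r$. Hence
\begin{align*}
\mathbb E[h_{t+1}(J_{t+1})\mid J_t=i]
&=a+\sum_{j=1}^r\lambda_jF_{t+1}(i,j)
\le a+\sum_{x\in Z}(h_t(x)-a)\\
&\le\sum_{x\in Z}h_t(x)
\le rb+\sum_{x=1}^i(h_t(x)-b).
\end{align*}
Averaging over $J_t$ gives
\[
\mathbb E[h_{t+1}(J_{t+1})\mid J_{t-1}=i]\le rb+\sum_{x=1}^r(h_t(x)-b)F_t(i,x).
\]
Since $(h_t(x)-b)1_{B_x}\le h_t-b$, each summand is at most $\max_{z\le i}h_{t-1}(z)-b=h_{t-1}(i)-b$. The right-hand side is thus at most $rh_{t-1}(i)$, which proves~\eqref{eq:two}.

Finally, suppose that the intervals are good. For each row, list the focal sets of its SGM by decreasing largest element, and divide $(0,1]$ into consecutive intervals with the corresponding masses as lengths. Let $R'_t(x)$ be the focal set whose interval contains $\xi_t$. The SGM has plausibility $\up_t(\cdot|x)$, so this model is locally conservative and $\max R'_t(x)=\max R_t(x)$ almost surely. Thus $R'_t(x)\subseteq R_t(x)$, and the upper bound persists. Each row contributes at most $2n$ division points, so there are at most $2n^2+1$ focal sets per node.
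\end{proof}

The order is taken from the exact backward recursion. The theorem thus identifies the best accuracy of these models and does not give a faster algorithm for chains. It also does not extend to all polytrees, because random set independence and complete independence differ~\cite{CMW}.

\begin{example}
Let $X_q$ be the sum modulo $2$ of a vacuous binary root and a fair coin. Then $\uP(X_q=1)=1/2$, and the optimal ratio is $1$. In every locally conservative D-S model, the random set of the first root equals $E$ almost surely. Hence $Pl_q(\{1\})=1$. \hfill$\diamond$
\end{example}

\subsection{Binary networks with loops}\label{sec:loops}
For binary variables, Theorem~\ref{th:smets} gives the ratio $2$ on all chains and $2^s$ on in-trees. Now let $G$ be any directed acyclic graph in which every node has a path to $q$. Keeping one outgoing arc at each $v\ne q$ gives a spanning in-tree. Let $\ell$ be the largest number of roots of such a tree, that is, the maximum leaf number of $G$ with its arcs reversed.

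\begin{theorem}\label{th:dag}
For binary variables, the ratio of belief inference on $G$ lies between $2^{\ell}$ and $2^{6\ell}$. It is therefore bounded on a class of graphs if and only if $\ell$ is bounded on that class.
\end{theorem}
The proof reduces the upper bound to Theorem~\ref{th:smets} and is given in the Appendix.

\section{Analysis of interval widths}\label{sec:width}
A large ratio between small probabilities need not mean a large absolute error. We now consider absolute errors, which are closer to the widths measured in~\cite{SKC}. For binary chains there is a guarantee independent of the length.

\begin{proposition}\label{pr:binary}
On every binary chain, belief inference satisfies
\[
\lP(X_k=y)^2\le Bel_k(\{y\})\le\lP(X_k=y).
\]
Each endpoint of the inferred interval is thus within $1/4$ of the credal endpoint, and this constant is attained.
\end{proposition}
The proof is in the Appendix.

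\subsection{Small intervals}
With three states, no stepwise conservative method has a non-trivial guarantee of this kind. This holds even when all steps have the same local model and only one transition probability can vary.

\begin{theorem}\label{th:small}
For every $0<\varepsilon\le1/2$ there is a ternary chain with a precise initial distribution and the same good intervals, of width at most $\varepsilon$, at every step, such that
\[
\lP(X_k=0)\ge1-5\varepsilon\ \text{ for all }k,\qquad
\liminf_{k\to\infty}U_k^*(\{1,2\})\ge1-\varepsilon .
\]
The credal interval for $\{X_k=0\}$ thus has width at most $5\varepsilon$. The widths reported by any stepwise conservative method have lower limit at least $1-6\varepsilon$.
\end{theorem}
\begin{proof}
Put $\delta=\varepsilon^3$ and $\beta=\varepsilon^4$. Let $X_1=0$, and at each step allow the transition matrices
\[
\begin{pmatrix}1-\beta&\beta&0\\ \delta&0&1-\delta\\0&1-\theta&\theta\end{pmatrix},\qquad0\le\theta\le\varepsilon .
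\]
Each row is described by an interval with $\Delta=0$.

Let $\phi=(0,1,1+\delta/2)$. The conditional expectations of $\phi(X_{t+1})$ given $X_t=0,1,2$ are at most $\beta$, $1-\delta/2$ and $1+\delta/4$, respectively. Since $\delta\le1/2$, each is at most $(1-\delta/5)\phi(X_t)+\beta$. By induction, every compatible BN satisfies
\[
\mathbb P(X_t\ne0)\le\mathbb E\,\phi(X_t)\le5\beta/\delta=5\varepsilon .
\]

Now put $\sigma_t=U_t^*(\{1,2\})$, $a_t=U_t^*(\{1\})$ and $b_t=U_t^*(\{2\})$. As $n=3$, the set $M_t^*$ is a probability interval with upper probability $U_t^*$. Nested upper probabilities are attained simultaneously, so it contains
\[
(1-\sigma_t,\ \sigma_t-b_t,\ b_t)\qquad\text{and}\qquad(1-\sigma_t,\ a_t,\ \sigma_t-a_t).
\]
Propagating the first with $\theta=0$ and the second with $\theta=\varepsilon$ gives
\begin{align*}
\sigma_{t+1}&\ge\beta+(1-\beta-\delta)\sigma_t+\delta b_t,\\
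a_{t+1}&\ge b_t,\\
b_{t+1}&\ge\varepsilon\sigma_t+(1-\delta-\varepsilon)a_t .
\end{align*}
All coefficients are non-negative, so the lower limits $\sigma,a,b$ satisfy the same inequalities. The last two give $(\varepsilon+\delta)b\ge\varepsilon\sigma$, hence $\sigma-b\le\delta/\varepsilon$. The first then gives
\[
\beta(1-\sigma)\le\delta(\sigma-b)\le\delta^2/\varepsilon,
\]
that is, $1-\sigma\le\varepsilon$.

Any stepwise conservative interval for $\{X_k=0\}$ has lower endpoint at most $1-\sigma_k$ and upper endpoint at least $1-5\varepsilon$. The last claim follows.
\end{proof}

In particular, the width $3\varepsilon$ observed on random chains in \cite[Section~4.1]{SKC} cannot be turned into a worst-case guarantee. No bound that is independent of the length and tends to zero with $\varepsilon$ holds for any stepwise conservative method.

\section{Conclusion}
For marginal upper probabilities in interval-valued polytrees, we determined the exact ratio of belief inference and the best ratio of any stepwise conservative method. On chains with $n\ge3$ states, the growth per step can be reduced from $n-1$ to $\sqrt{n-1}$ and no further. A query-dependent combination of the same local masses achieves this. Binary belief inference has a bounded ratio exactly on the classes of graphs with bounded maximum leaf number.

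These are worst-case statements, and they are compatible with good accuracy on random instances. We have not determined the exact ratio of the best interval-passing method for $n\ge4$, nor the best constant in the exponent of Theorem~\ref{th:dag}. Inference with evidence is also not covered.

\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:cons}]
If $P_u\in\core(Pl_u)$ and $f\ge0$, then
\[
P_uf=\int_0^\infty P_u(f>\lambda)\,d\lambda\le\int_0^\infty Pl_u(f>\lambda)\,d\lambda=\mathbb E\max_{y\in S_u}f(y).
\]
The sets $S_u$ at the parents of $v$ are independent of each other and of the rows of $v$. Applying the inequality to one parent at a time, and then conditioning on these sets, gives
\[
\langle(P_u),\up_v(B|\cdot)\rangle\le\mathbb E\max_{\x\in\prod_uS_u}\up_v(B|\x)\le Pl_v(B).
\]
The last step uses \eqref{eq:S} and local conservativeness. By~\eqref{eq:step}, this is the required inclusion.
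\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dag}]
For the lower bound, let $\Lambda$ be the set of roots of a spanning in-tree, with $|\Lambda|=\ell$. Let $m$ be the number of other nodes. Make all rows of the nodes in $\Lambda$ vacuous. At every other node, use $K[p]$ if all its parents outside $\Lambda$ equal $1$, and $K[0]$ otherwise.

Each node outside $\Lambda$ reaches $q$ through nodes outside $\Lambda$. So $X_q=1$ forces all $m$ of them to equal $1$, and $\uP(X_q=1)=p^m$. The plausibility of $\{X_q=1\}$ is the probability of a union of $2^\ell$ events, one for each configuration of $\Lambda$. Each event requires $m$ specified rows to draw $\{1\}$. Distinct configurations specify distinct sets of rows, because every node in $\Lambda$ has a child outside $\Lambda$. Pairwise intersections thus have probability at most $p^{m+1}$. The plausibility is therefore $2^\ell p^m+O(p^{m+1})$, and we let $p\to0$.

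For the upper bound, let $Z$ be the set of nodes with at least two children. Deleting the arcs that leave $Z$ produces $|Z|+1$ disjoint in-trees, ending at the nodes of $Z\cup\{q\}$. Let $A$ be the set of their roots, including isolated nodes. Then $|A|>|Z|$.

Fix a configuration $\mathbf z$ of $Z$ and keep only the rows consistent with it. The trees use disjoint sets of rows. Hence both the plausibility and the upper probability of $\{X_Z=\mathbf z,X_q=y\}$ factor into one marginal query per tree. A tree with one node has ratio $1$, and Theorem~\ref{th:smets} applies to the others. A union bound over $\mathbf z$ gives
\[
Pl_q(\{y\})\le\sum_{\mathbf z}2^{|A|}\,\uP(X_Z=\mathbf z,X_q=y)\le2^{2|A|}\,\uP(X_q=y).
\]

It remains to show that $|A|\le3\ell$; counting arguments of this kind are known for directed maximum leaf problems~\cite{DT}. For each node of $Z$, choose two children and join them by an edge if both lie in $A$. The resulting graph on $A$ has average degree less than $2$. A graph with $a$ vertices and average degree $d$ has an independent set of size at least $a/(d+1)$, by Tur\'an's theorem. So there is an independent set $\Lambda\subseteq A$ with $|\Lambda|\ge|A|/3$.

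Each node of $Z$ has a child outside $\Lambda$. Each other node $v\ne q$ has its only child outside $A$. Keeping one such arc at every node other than $q$ gives a spanning in-tree in which all nodes of $\Lambda$ are roots. Thus $\ell\ge|A|/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:binary}]
The second inequality follows from Lemma~\ref{lem:cons}. We prove the first by induction, the case $k=1$ being clear. Let $a_x$ be the lower bound for $\mathbb P(X_k=y\mid X_{k-1}=x)$, and label the states of $X_{k-1}$ so that $a_0\le a_1$. Put $b_x=Bel_{k-1}(\{x\})$ and $\lambda=\lP(X_{k-1}=1)$. Then $b_1\ge\lambda^2$, and
\begin{align*}
Bel_k(\{y\})&=b_0a_0+b_1a_1+(1-b_0-b_1)a_0a_1\\
&\ge a_1\bigl(a_0+b_1(1-a_0)\bigr)
\ge a_1\bigl(a_0+\lambda^2(a_1-a_0)\bigr)\\
&\ge\bigl(a_0+\lambda(a_1-a_0)\bigr)^2=\lP(X_k=y)^2,
\end{align*}
where the last inequality is Cauchy--Schwarz. Since $z-z^2\le1/4$, the lower endpoints differ by at most $1/4$. Upper endpoints follow by taking complements. Equality holds for $k=2$ when $X_1$ is vacuous and both rows are fair coins.
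\end{proof}

\begin{thebibliography}{99}
\bibitem{AV} O. Abu-Amsha and J.-M. Vincent. An algorithm to bound functionals of Markov chains with large state space. \emph{4th INFORMS Conference on Telecommunications}, 1998.
\bibitem{CMW} I. Couso, S. Moral and P. Walley. A survey of concepts of independence for imprecise probabilities. \emph{Risk, Decision and Policy} 5:165--181, 2000.
\bibitem{DT} J. Daligault and S. Thomass\'e. On finding directed trees with many leaves. \emph{IWPEC}, 2009.
\bibitem{RCC} J. C. F. da Rocha, F. G. Cozman and C. P. de Campos. Inference in polytrees with sets of probabilities. \emph{UAI}, 2003. arXiv:1212.2458.
\bibitem{dCC} C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. \emph{IJCAI}, 2005.
\bibitem{CHM} L. M. de Campos, J. F. Huete and S. Moral. Probability intervals: a tool for uncertain reasoning. \emph{Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems} 2:167--196, 1994.
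\bibitem{CHQ} G. de Cooman, F. Hermans and E. Quaeghebeur. Imprecise Markov chains and their limit behavior. \emph{Probability in the Engineering and Informational Sciences} 23:597--635, 2009.
\bibitem{FZ} E. Fagiuoli and M. Zaffalon. 2U: an exact interval propagation algorithm for polytrees with binary variables. \emph{Artificial Intelligence} 106:77--107, 1998.
\bibitem{HM} S. Haddad and P. Moreaux. Sub-stochastic matrix analysis for bounds computation: theoretical results. \emph{European J. Operational Research} 176, 2007.
\bibitem{HK} T. P. Hill and R. P. Kertz. Ratio comparisons of supremum and stop rule expectations. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 56:283--285, 1981.
\bibitem{MCZ} D. D. Mau\'a, C. P. de Campos and M. Zaffalon. Updating credal networks is approximable in polynomial time. \emph{Int. J. Approximate Reasoning} 53:1183--1199, 2012.
\bibitem{MBP} N. Merlis, D. Baudry and V. Perchet. The value of reward lookahead in reinforcement learning. \emph{NeurIPS}, 2024. arXiv:2403.11637.
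\bibitem{SKC} M. Sangalli, T. Krak and C. de Campos. Towards conservative inference in credal networks using belief functions: the case of credal chains. arXiv:2507.07619, 2025.
\bibitem{Shenoy} P. P. Shenoy. Making inferences in incomplete Bayesian networks: a Dempster-Shafer belief function approach. \emph{Int. J. Approximate Reasoning} 160, 2023.
\bibitem{Skulj} D. \v{S}kulj. Discrete time Markov chains with interval probabilities. \emph{Int. J. Approximate Reasoning} 50:1314--1329, 2009.
\bibitem{Smets} P. Smets. Belief functions: the disjunctive rule of combination and the generalized Bayesian theorem. \emph{Int. J. Approximate Reasoning} 9:1--35, 1993.
\bibitem{Tessem} B. Tessem. Interval probability propagation. \emph{Int. J. Approximate Reasoning} 7:95--120, 1992.
\end{thebibliography}

\end{document}
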